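# Sharp Privacy Thresholds for Regression Losses with Label Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased label randomizers preserve the conditional mean at every privacy level. We ask which other regression targets survive label randomization, when the learner may use any convex training loss and any finite number of model outputs. For a broad class of losses we find a sharp threshold on the privacy budget, given by an explicit formula. The $\tau$-expectile survives exactly when $\varepsilon\ge|\log\frac{\tau}{1-\tau}|$. The minimizer of the log-cosh loss survives at every budget, and that of a narrow Huber loss at none. For quantiles of $k$ labels, we show that any finite budget raises the required number of outputs from one to exactly $\lceil\log_2k\rceil$.

## 1 Introduction

Label differential privacy (DP) [DMNS06, CH11] protects the labels of a training set and treats the features as public. A simple way to obtain it is to pass each label through a private randomizer that never sees the features, and then train on the result [GKK+23].

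Badanidiyuru et al. [BGK+23] proposed that such a randomizer should leave the Bayes optimal predictor unchanged, since otherwise some error remains however much data is collected. For losses minimized by the mean, their Theorem 5 shows that this happens precisely when the randomizer is unbiased. Unbiased randomizers exist for all $\varepsilon>0$, so for these losses privacy costs only variance.

Many regression losses are not minimized by the mean, including the Huber, expectile and pinball losses. *Can their Bayes optimal predictors be preserved too?* We give the learner considerable freedom. The randomizer may output anything, the model may have $d$ outputs that are decoded afterwards, and the training loss may be any convex function of those outputs.

In this work, we show that the answer depends on the budget. For labels in $[0,1]$, the critical value is

$$\varepsilon^*(\ell)=\log\Big(1+\sup_\theta \frac{J(\theta)}{\kappa(\theta)}\Big).$$

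Here $J(\theta)$ is the largest jump of the curvature $y\mapsto\ell''(\theta-y)$, and $\kappa(\theta)$ is the least curvature of a risk that is minimized at $\theta$. Below $\varepsilon^*$, no finite $d$ suffices. Above it, some finite $d$ does, provided $\kappa$ is bounded away from zero. Table 1 lists the consequences. Without privacy, $d=1$ suffices in every row.

| Loss | Labels | The Bayes optimal predictor can be preserved |
|---|---|---|
| Squared [BGK+23] | $[0,1]$ | for all $\varepsilon$, with $d=1$ |
| Log-cosh, pseudo-Huber | $[0,1]$ | for all $\varepsilon$, with finite $d$ |
| $\tau$-expectile, $\tau>\frac12$ | $[0,1]$ | iff $\varepsilon\ge\log\frac{\tau}{1-\tau}$, and then with $d=1$ |
| Huber, width $c\in[\frac12,1)$ | $[0,1]$ | above $\varepsilon=\log(1+\frac1c)$, and not below |
| Huber, width $c<\frac12$ | $[0,1]$ | never |
| $\lvert r\rvert^q$, $1<q<2$ | $[0,1]$ | never |
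| Pinball | $k$ values | iff $d\ge\lceil\log_2k\rceil$, for every $\varepsilon$ |
| Pinball | $[0,1]$ | never; the least worst-case error is $2^{-d-1}$ |

*Table 1: Summary of results.*

**Organization.** Section 2 sets up the model. Section 3 states the results and explains the ideas, and Section 4 computes the thresholds in Table 1. Sections 5 and 6 discuss earlier work and open questions. Complete proofs are in the Appendix.

## 2 Preliminaries

The label set $\mathcal Y$ is $[0,1]$ or a finite subset of $\mathbb R$. For a loss $\ell$ and a distribution $p$ on $\mathcal Y$, the set of Bayes optimal predictions is

$$\Gamma(p)=\arg\min_{\theta\in\mathcal Y}\ \mathbb E_{y\sim p}\,\ell(\theta-y).$$

Features affect the Bayes optimal predictor only through the conditional law $p$ of the label, so we omit them. Throughout, $0<\varepsilon<\infty$.

**Definition 1 (DP randomizer; [DMNS06]).** A randomizer $\mathcal M$ from $\mathcal Y$ to a standard Borel space $\mathcal Z$ is *$\varepsilon$-DP* if $\Pr[\mathcal M(y)\in S]\le e^\varepsilon\Pr[\mathcal M(y')\in S]$ for all labels $y,y'$ and measurable $S$.

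**Definition 2 (Scheme).** An *$\varepsilon$-DP scheme with $d$ outputs* consists of:

- an $\varepsilon$-DP randomizer $\mathcal M$;
- a training loss $\varphi:\mathbb R^d\times\mathcal Z\to\mathbb R$, convex in its first argument and integrable under each $\mathcal M(y)$ in its second;
- a decoder $\psi:\mathbb R^d\to\mathcal Y$.

Its training risk is $L_p(u)=\mathbb E_{y\sim p}\,\varphi(u,\mathcal M(y))$.

**Definition 3.** A scheme is *Bayes-preserving* if every $L_p$ has a minimizer, and every minimizer $u$ satisfies $\psi(u)\in\Gamma(p)$. It is *calibrated* if every $L_p$ is bounded below, and $\operatorname{dist}(\psi(u_n),\Gamma(p))\to0$ along every minimizing sequence.

The property studied in [BGK+23] is the first one, with $d=1$, the original loss and the identity decoder. Our lower bounds hold under either definition and use only finitely supported $p$. They assume no smoothness of $\mathcal M$, $\varphi$ or $\psi$.

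## 3 Bayes-Preserving Randomizers

We begin with an example. For $\tau>\frac12$, the $\tau$-expectile [NP87] minimizes the loss $\ell(r)=\frac{1-\tau}2r^2$ for $r\ge0$ and $\ell(r)=\frac\tau2r^2$ for $r<0$.

Given $y\in[0,1]$, draw $t$ uniformly from $[0,1]$. Then draw a bit $b$ with mean $\tau$ if $t<y$ and mean $1-\tau$ otherwise. Releasing $(t,b)$ is $\log\frac\tau{1-\tau}$-DP, and $\hat y=(b-1+\tau)/(2\tau-1)$ is unbiased for $y$. The loss

$$\varphi(\theta;t,b)=b\,(\theta-t)_+-\tau\hat y\,\theta+\operatorname{dist}(\theta,[0,1])\tag{1}$$

is convex in $\theta$. Its expectation equals $\ell(\theta-y)-\ell(-y)$ on $[0,1]$ and increases strictly as $\theta$ moves away from $[0,1]$. So one output suffices at this budget. We will see that at any smaller budget, no finite number of outputs does.

### 3.1 The Privacy Threshold of a Loss

Call a convex $C^1$ loss $\ell:[-1,1]\to\mathbb R$ *regular* if:

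- $\ell'(r)$ has the sign of $r$;
- $\ell''$ exists and is continuous outside a finite set $R\subset(-1,1)$;
- at each point of $R$, $\ell''$ has one-sided limits in $[0,\infty]$.

Write $V_\theta(y)=\ell'(\theta-y)$ and $a_\theta(y)=\ell''(\theta-y)$. Then $\theta\in\Gamma(p)$ iff $\mathbb E_pV_\theta=0$. A label $y$ is a *kink* for $\theta$ if $\theta-y\in R$.

**Definition 4 (Privacy threshold).** Let $\theta\in(0,1)$. Let $J(\theta)$ be the largest absolute jump of $a_\theta$ at a kink in $(0,1)$. It is $0$ if there is no such kink, and $\infty$ if one of the one-sided limits there is infinite. Let

$$\kappa(\theta)=\inf\{\mathbb E_pa_\theta:\ \mathbb E_pV_\theta=0\},$$

over finitely supported distributions on $[0,1]$ that avoid the kinks. With $0/0=0$, set

$$\varepsilon^*(\ell)=\log\Big(1+\sup_{0<\theta<1}J(\theta)/\kappa(\theta)\Big).$$

**Theorem 5.** *Let $\ell$ be regular and $\mathcal Y=[0,1]$.*

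*(i) If $\varepsilon<\varepsilon^*(\ell)$, then no $\varepsilon$-DP scheme is Bayes-preserving or calibrated, whatever its number of outputs.*

*(ii) If $\varepsilon>\varepsilon^*(\ell)$ and $\inf_\theta\kappa(\theta)>0$, then some $\varepsilon$-DP scheme is both.*

The condition on $\kappa$ holds for every strongly convex loss.

**Why a threshold appears.** Let $e_y$ be the point mass at $y$. Privacy keeps the training risk convex for certain *signed* label distributions, namely $p+\alpha(e_{y_0}-e_{y_1})$ with $0\le\alpha\le1/(e^\varepsilon-1)$.

Take $y_0$ and $y_1$ just on either side of a kink. For typical $\theta$, finitely many outputs can barely tell these labels apart. After a small correction, the perturbation therefore leaves the optimal output unchanged. Meanwhile it lowers the curvature of the target risk by about $\alpha J(\theta)$.

If $\alpha J(\theta)>\kappa(\theta)$, this curvature can reach zero. At such a point the hyperplanes $\{\mathbb EV_\theta=0\}$ for nearby values of $\theta$ meet. We show that this forces one output to decode to two different predictions. The proof is in Appendix B.

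**Reaching the threshold.** We first reweight the loss so that each individual label has curvature at least about $\kappa$, up to a common factor. We then split $[0,1]$ into small cells. The part of the loss that depends only on the cell can be conveyed at any budget, using one extra output per cell. The curvature of the remainder varies across labels by a factor of about $1+J/\kappa$, and it is conveyed by a random hinge as in (1). The proof is in Appendix C.

### 3.2 Quantiles

The pinball loss $\ell(r)=\max\{(1-\tau)r,-\tau r\}$ is not differentiable, and its minimizers are the $\tau$-quantiles. Here we determine the number of outputs exactly.

**Theorem 6.** *Let $|\mathcal Y|=k\ge2$ and $\tau\in(0,1)$. For every $\varepsilon$, the least number of outputs of a Bayes-preserving $\varepsilon$-DP scheme for the $\tau$-quantile is $\lceil\log_2k\rceil$. It is attained by randomized response with a smooth, strongly convex training loss.*

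In the construction, the signs of the optimal outputs carry out a binary search. For the lower bound, we start from a distribution under which all labels tie. We repeatedly halve the tied interval, and show that each halving uses up one dimension. Appendix D proves this and the following consequence.

**Corollary 7.** *Let $\mathcal Y=[0,1]$, and consider $\varepsilon$-DP schemes with $d$ outputs whose training risks attain their minima. For the $\tau$-quantile and every $\varepsilon$, the least possible value of*

$$\sup_p\ \sup_{u\in\arg\min L_p}\operatorname{dist}(\psi(u),\Gamma(p))$$

*is exactly $2^{-d-1}$.*

Thus a single-output model can miss the median by a quarter of the label range, even with unlimited data and an arbitrarily large finite budget.

## 4 Thresholds of Standard Losses

**Expectiles.** The only kink is $y=\theta$, so $J=|2\tau-1|$. Placing almost all the mass next to $\theta$ on the flatter side gives $\kappa=\min\{\tau,1-\tau\}$. Hence $\varepsilon^*=|\log\frac\tau{1-\tau}|$. The scheme (1), or its reflection, attains this value. For $\tau=0.9$ the threshold is $\log9\approx2.2$.

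**Huber loss.** Here $\ell'(r)$ is $r$ clipped to $[-c,c]$, and $J=1$ whenever a kink lies in $(0,1)$.

If $c<\frac12$ and $c<\theta<1-c$, the distribution $(e_0+e_1)/2$ shows that $\kappa(\theta)=0$. So $\varepsilon^*=\infty$.

If $\frac12\le c<1$, a kink lies in $(0,1)$ only when $\theta<1-c$ or, symmetrically, $\theta>c$. In the first case, labels of zero curvature have $V_\theta=-c$, and all others have $V_\theta\le\theta$, with equality at $y=0$. This gives $\kappa(\theta)=c/(c+\theta)$. When there is no kink, $\kappa=1$. Hence $\inf\kappa=c$ and $\varepsilon^*=\log(1+1/c)$.

**Power losses.** For $|r|^q$ with $1<q<2$, the curvature is infinite at $r=0$. So $J=\infty$ and $\varepsilon^*=\infty$.

**Smooth robust losses.** The log-cosh and pseudo-Huber losses have continuous positive curvature. So $J=0$, $\inf\kappa>0$ and $\varepsilon^*=0$.

## 5 Related Work

Label randomizers for regression were optimized in [GKK+23, BGK+23, LH26], and [BKC25] certifies near-optimal variance for unbiased local mechanisms. Of these, [BGK+23] is the closest to our work, and its preservation theorem concerns the mean. Chua et al. [CGK+26] give tight excess risk bounds for convex optimization under local label DP with finitely many labels. The sample cost of non-interactive local learning is studied in [STU17]. Those works bound statistical error, whereas our obstructions persist with infinite data.

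Natarajan et al. [NDRT13] correct a loss for binary label noise. They observe that the correction may destroy convexity, and that it does not when both labels have the same curvature. Van Rooyen and Williamson [vRW18] identify further losses whose corrections remain convex. These are sufficient conditions for a particular correction. Our lower bounds cover all randomizers and all convex losses at once. We know of no earlier privacy threshold of this kind.

Without privacy, the number of outputs needed by a convex surrogate is studied in [RA16, FFW21]. Bayes preservation is called indirect elicitation there, and [KTKF25] compares it with calibration. We borrow from [RA16, FFW21] the idea that subgradients at an optimum define an affine family of distributions sharing that optimum. Their bounds give only $d\ge1$ for our targets, each of which has a one-dimensional convex loss.

Several other ingredients have precedents. Reweighting the derivative of a loss is Osband's principle, which [FF18] uses to obtain convexity. Writing a convex function as a mixture of piecewise linear ones is used for local DP in [STU17]. Generic continuity of the faces of a convex set, the idea behind Lemma 10, goes back to Klee and Martin [KM71].

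## 6 Conclusion

The mean survives label randomization at every budget, but other regression targets need not. For regular losses with $\kappa$ bounded below, the obstruction is a jump in curvature, and we have determined the budget needed to overcome it. For quantiles, each output buys exactly one bit of accuracy, regardless of the budget.

**Discussion.** Both pure DP and convexity are essential. Under $(0,\delta)$-DP, one can reveal the label with probability $\delta$ and otherwise discard the example. Without convexity, one can release a uniform $t$ and a private unbiased estimate $\hat V$ of $V_t(y)$. The loss $\hat V\cdot\mathbf 1\{t<\theta\}$ then has expectation $\ell(\theta-y)-\ell(-y)$ on $[0,1]$.

**Limitations and future work.** Our results concern population risk. We have not optimized the variance of our schemes or tested them empirically. Theorem 5(i) excludes exact preservation, and it would be useful to know the best error with $d$ outputs, as Corollary 7 gives for quantiles. Theorem 5 does not settle $\varepsilon=\varepsilon^*$ in general, nor losses such as $|r|^3$ for which $J=\kappa=0$. Finally, the scheme in Theorem 6 is correct at exact minimizers but is not calibrated in general.

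## A Certificates of Optimality

Fix an $\varepsilon$-DP scheme whose training risks are bounded below. Let $\mu$ be the output law of some fixed label, and let $m_y$ be the density of $\mathcal M(y)$ with respect to $\mu$. For each $y,y'$ we have, almost everywhere,

$$e^{-\varepsilon}\le m_y\le e^\varepsilon\qquad\text{and}\qquad m_y\le e^\varepsilon m_{y'}.$$

For a finitely supported $x:\mathcal Y\to\mathbb R$, put

$$\langle f,x\rangle=\sum_yf(y)x_y,\quad m_x=\sum_yx_ym_y,\quad L_x(u)=\int\varphi(u,\cdot)\,m_x\,d\mu,\quad\Phi(x)=\inf_uL_x(u).$$

On each finite label set, $\Phi$ is concave, upper semicontinuous and positively homogeneous. It is finite on nonnegative vectors. Call $x$ *admissible* if $m_x\ge0$ almost everywhere. In the lower-bound proofs, all distributions are finitely supported, and we identify a nonzero nonnegative vector with its normalization when applying $\Gamma$.

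Write $x\preceq x'$ if $\Phi(x)$ and $\Phi(x')$ are finite and every minimizing sequence of $L_x$ also minimizes $L_{x'}$. The sets $\Gamma(p)$ are compact, so either property in Definition 3 implies

$$p\preceq p'\ \text{ and }\ p\preceq p''\quad\Longrightarrow\quad\Gamma(p')\cap\Gamma(p'')\ne\emptyset.\tag{2}$$

A *minorant* is a function $A(u,z)=c(z)+g(z)\cdot u$, with $c$ and $g$ integrable, such that $A(u,\cdot)\le\varphi(u,\cdot)$ almost everywhere for each $u$. Put $A_x(u)=\int A(u,\cdot)m_x\,d\mu$. The *slope map* of $A$ is the linear map $Gx=\int g\,m_x\,d\mu\in\mathbb R^d$.

We call $A$ a *certificate* for a distribution $p$ if $A_p$ is the constant $\Phi(p)$. Let $\mathcal G(p)$ be the set of slope maps of certificates for $p$.

**Lemma 8.**

*(a) $\mathcal G(p)$ is nonempty.*

*(b) If $A$ is a certificate for $p$ and $x$ is admissible, then $0\le L_x-A_x\le C\,(L_p-\Phi(p))$ for some constant $C$. If also $Gx=0$, then $\Phi(x)=A_x(0)$ and $p\preceq x$.*

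*(c) Suppose $p_n\to p$ on a fixed finite label set and $G_n\in\mathcal G(p_n)$. Then a subsequence of $G_n$ converges pointwise to an element of $\mathcal G(p)$.*

*(d) For fixed $p$, $\sup_{G\in\mathcal G(p)}|G(e_y-e_{y'})|\to0$ as $\|m_y-m_{y'}\|_{L^1}\to0$.*

*Proof.* Part (b) follows from $0\le m_x\le Cm_p$.

For the rest we use a compactness criterion. Let $A^n=(c_n,g_n)$ be minorants, and let $D_n(u)=\varphi(u,\cdot)-A^n(u,\cdot)\ge0$. Suppose that

$$\inf_u\ \limsup_n\int D_n(u)\,d\mu=0.\tag{3}$$

Comparing $A^n$ with $\varphi$ at $u+w$, for the $2d$ signed coordinate vectors $w$, gives

$$\max_i|g_{n,i}|\le\max_w\big(\varphi(u+w,\cdot)-\varphi(u,\cdot)\big)+D_n(u).$$

The first term is integrable and independent of $n$. So (3) makes $(g_n)$ uniformly integrable. The same then holds for $(c_n)$, since $|c_n|\le|\varphi(u,\cdot)|+D_n(u)+|u||g_n|$.

By the Dunford–Pettis theorem, a subsequence converges weakly in $L^1$. The limit $A$ is a minorant. Since each $m_x$ is bounded, $A^n_x\to A_x$ along this subsequence.

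(a) Let $u_n$ minimize $L_p(u)+|u|^2/n$. Then $L_p(u_n)\to\Phi(p)$, $|u_n|^2/n\to0$, and $-2u_n/n\in\partial L_p(u_n)$. For a finite convex integrand, every subgradient of the expectation is the expectation of a measurable selection of subgradients [Ber73]. The corresponding tangent planes form minorants with

$$A^n_p(u)=L_p(u_n)-\tfrac2n\,u_n\cdot(u-u_n)\longrightarrow\Phi(p).$$

Since $\int D_n(u)\,d\mu\le e^\varepsilon(L_p(u)-A^n_p(u))$, condition (3) holds. The limit is a certificate.

(c) We can write $p_n=(1-t_n)p+t_nq_n$ with distributions $q_n$ and $t_n\to0$. Concavity and upper semicontinuity then give $\Phi(p_n)\to\Phi(p)$. Certificates for $p_n$ satisfy $\int D_n(u)\,d\mu\le e^\varepsilon(L_{p_n}(u)-\Phi(p_n))$. So (3) holds, and the limit is a certificate for $p$.

(d) Taking $p_n=p$ above shows that the slopes $g$ of certificates for $p$ are uniformly integrable. The claim follows because $|m_y-m_{y'}|\le e^\varepsilon$. ∎

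## B Impossibility Below the Threshold

We prove Theorem 5(i). Suppose that a scheme satisfies (2) and that $\varepsilon<\varepsilon^*(\ell)$.

**Rebalancing.** For $\theta\in(0,1)$, the function $V_\theta$ takes both signs. So if $\langle V_\theta,p\rangle$ is close to zero, we can make it zero by mixing in a small mass at one of two fixed non-kink labels. This has three consequences:

- $\kappa$ is finite and upper semicontinuous;
- the infimum defining $\kappa$ is unchanged if labels are restricted to a dense set;
- $\kappa(\theta)\le\min\{\ell''(0-),\ell''(0+)\}$, as we see by rebalancing a point mass next to $\theta$.

Also, $J$ is lower semicontinuous. We can therefore fix $0<\alpha<1/(e^\varepsilon-1)$ such that $\Theta=\{\theta:\kappa(\theta)<\alpha J(\theta)\}$ is nonempty and open.

**A countable set of labels.** Since $L^1(\mu)$ is separable, there is a countable $Q\subset[0,1]$ such that $\{(y,m_y):y\in Q\}$ is dense in $\{(y,m_y):y\in[0,1]\}$. Call $y\in(0,1)$ *approachable* if on each side of $y$ there are $y_n\in Q$ with $y_n\to y$ and $m_{y_n}\to m_y$.

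All but countably many labels are approachable. Indeed, suppose $y$ fails on the right. Then there are a rational $q>y$ and a set $U\ni m_y$ from a countable base of $L^1(\mu)$ such that $m_{y'}\notin U$ for all $y'\in Q\cap(y,q)$. By density, this holds for all $y'\in(y,q)$. So $y$ is the largest label below $q$ whose density lies in $U$, and $(q,U)$ determines $y$. The left side is symmetric.

Call $\theta\in\Theta$ *good* if neither $\theta$ nor any of its kinks lies in $Q$, and its kinks in $(0,1)$ are approachable. There are uncountably many good $\theta$.

**Claim 9.** *For each good $\theta$ there are a finite set $Y_\theta\subset Q$, a vector $x_\theta\in\mathbb R^{Y_\theta}$ and a radius $\rho_\theta>0$ such that:*

- *$V_\theta$ and $a_\theta$ are linearly independent on $Y_\theta$, and $\langle V_\theta,x_\theta\rangle=\langle a_\theta,x_\theta\rangle=0$;*
- *if $x\in\mathbb R^{Y_\theta}$, $\langle V_\theta,x\rangle=0$ and $|x-x_\theta|<\rho_\theta$, then $x\preceq p\preceq x$ for some distribution $p$ with $\Gamma(p)=\{\theta\}$.*

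We first deduce the theorem.

*Proof of Theorem 5(i).* Uncountably many good $\theta$ share the same set $Y_\theta=Y$ and have $\rho_\theta\ge\rho$ for a common $\rho>0$. An uncountable subset of a Euclidean space has a non-isolated point. So among them there are $\theta$ and $\theta_n\ne\theta$ with $\theta_n\to\theta$ and $x_{\theta_n}\to x_\theta$.

On $Y$, the quotient $(V_{\theta_n}-V_\theta)/(\theta_n-\theta)$ converges to $a_\theta$, which is independent of $V_\theta$. Hence the orthogonal projection $x_n$ of $x_\theta$ onto

$$\{x:\langle V_\theta,x\rangle=\langle V_{\theta_n},x\rangle=0\}$$

converges to $x_\theta$. For large $n$, Claim 9 applies to $x_n$ with both $\theta$ and $\theta_n$. This gives $p\preceq x_n\preceq p'$ with $\Gamma(p)=\{\theta\}$ and $\Gamma(p')=\{\theta_n\}$, contradicting (2). ∎

**Faces of a concave function.** Let $H$ be a Euclidean space and let $\Phi:H\to[-\infty,\infty)$ be concave and upper semicontinuous. If $\Phi(p)$ is finite, let $F(p)$ consist of $p$ and all open segments through $p$ on which $\Phi$ is finite and affine.

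The relative interiors of the faces of a convex set partition it [Roc70, Theorem 18.2]. Applied to the hypograph of $\Phi$, this shows that the sets $F(p)$ are relatively open and convex, and that any two are equal or disjoint.

**Lemma 10.** *If $\Phi$ is finite on a nonempty open set $O\subset H$, then for some $p\in O$ the set $\bigcup_{p'\in O}F(p')$ is a neighborhood of every point of $F(p)$.*

*Proof.* For $p\in O$ and an integer $j\ge1$, let

$$S_j(p)=\{v:\ |v|\le j,\ \ \Phi(p+v)+j\,\Phi(p-v/j)\ge(j+1)\Phi(p)\}.$$

By concavity, $\Phi$ is affine on $[p-v/j,\,p+v]$ for each such $v$. Thus $p+sv\in F(p)$ for $0\le s<1$.

Each $S_j(p)$ is compact and convex and contains $0$. The map $S_j$ has closed graph, because $\Phi$ is upper semicontinuous everywhere and continuous on $O$. Fort's theorem [For51] says that an upper semicontinuous map into the nonempty compact subsets of a metric space is Hausdorff-continuous on a residual set. So we can choose $p\in O$ at which every $S_j$ is continuous.

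Let $N=\operatorname{span}(F(p)-p)$, let $E=N^\perp$, and let $\pi$ be the orthogonal projection onto $N$. If $E=\{0\}$, then $F(p)$ is open and we are done. Otherwise fix $p+v_0\in F(p)$. Choose $c\in(0,1)$ and $j$ such that $v_0$ is interior, relative to $N$, to $cS_j(p)$.

The convex sets $\pi(cS_j(p+\xi))$ converge to $cS_j(p)$ as $\xi\to0$. Hence they all contain a fixed neighborhood of $v_0$ in $N$, as $\xi$ ranges over a small closed ball $B\subset E$ centered at $0$. We take $B$ small enough that $p+B\subset O$.

Let $x_n\to p+v_0$. For large $n$ and all $\xi\in B$, the set

$$K_n(\xi)=E\cap\big(x_n-p-cS_j(p+\xi)\big)$$

is nonempty, compact and convex, and $K_n$ has closed graph. Let $P$ be the radial retraction of $E$ onto $B$. Apply Kakutani's fixed point theorem to $(\xi,\zeta)\mapsto\{P\zeta\}\times K_n(\xi)$, on the product of $B$ and a large ball. We obtain

$$\xi_n=s_n(x_n-p-v_n),\qquad v_n\in cS_j(p+\xi_n),\qquad s_n\in(0,1],$$

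where $s_n=1$ unless $\xi_n\in\partial B$.

Suppose $s_n<1$ infinitely often. Passing to a limit gives $\xi\in\partial B$, $s\in[0,1]$ and $v\in cS_j(p+\xi)$ with

$$p+\xi+sv=p+sv_0.$$

The left side lies in $F(p+\xi)$ and the right side in $F(p)$. So these sets coincide, and $\xi\in N\cap E=\{0\}$. This contradicts $\xi\in\partial B$.

Thus $s_n=1$ for all large $n$, and $x_n=p+\xi_n+v_n\in F(p+\xi_n)$. ∎

*Proof of Claim 9.* Write $V=V_\theta$ and $a=a_\theta$. Let $\mathcal F$ be the set of distributions $p$ on $Q$ with

$$\langle V,p\rangle=0\qquad\text{and}\qquad0<\langle a,p\rangle<\alpha J(\theta).$$

Since $a>0$ on some open interval, rebalancing shows that $\mathcal F$ is nonempty. Every $p\in\mathcal F$ has $\Gamma(p)=\{\theta\}$.

*Step 1: fixing the rank.* Let $r(p)$ be the least rank, on $\mathbb R^{\operatorname{supp}p}$, of a map in $\mathcal G(p)$. Since $r(p)\le d$, some $p_0\in\mathcal F$ maximizes it. Put $r=r(p_0)$ and $S=\operatorname{supp}p_0$.

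By Lemma 8(c), there is $\sigma>0$ such that the $r$-th singular value of $G|_{\mathbb R^S}$ exceeds $\sigma$ for all $G\in\mathcal G(p_0)$. If $r=0$, take $\sigma=1$.

Choose a finite $J'<J(\theta)$ with $\langle a,p_0\rangle<\alpha J'$. Then choose $s>0$ so small that every $w\in\mathbb R^S$ with $|w|\le s$ satisfies

$$\langle a,p_0\rangle<\alpha\big(J'+\langle a,w\rangle\big)\qquad\text{and}\qquad\alpha(e^\varepsilon-1)+\alpha e^\varepsilon\|w\|_1<\|p_0\|_1.\tag{4}$$

The kink attaining $J(\theta)$ is approachable. So Lemma 8(d) provides $y_0,y_1\in Q$ near it with

$$a(y_1)-a(y_0)>J'\qquad\text{and}\qquad|G(e_{y_0}-e_{y_1})|<\sigma s\quad\text{for all }G\in\mathcal G(p_0).$$

If the curvature has an infinite limit there, we choose $y_0$ first and then take $y_1$ closer to the kink.

Put $Y_\theta=S\cup\{y_0,y_1\}$ and $H=\{x\in\mathbb R^{Y_\theta}:\langle V,x\rangle=0\}$. Since $\theta\notin Q$, the function $V$ vanishes nowhere on $Y_\theta$. As $\langle V,p_0\rangle=0<\langle a,p_0\rangle$, the functions $V$ and $a$ are independent there.

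Let $O$ be the set of strictly positive vectors of $H$ in a small open ball around $p_0$. It is nonempty and open in $H$. For a small enough ball, every $p\in O$ has the following properties:

- its normalization lies in $\mathcal F$;
- (4) holds with $p$ in place of $p_0$;
- both strict bounds involving $\sigma$ hold for all $G\in\mathcal G(p)$, by Lemma 8(c).

*Step 2: each $F(p)$ reaches zero curvature.* Take faces with respect to $\Phi|_H$, and let $p\in O$. By maximality of $r$, some $G\in\mathcal G(p)$ has rank at most $r$ on $\mathbb R^{Y_\theta}$. Its range there is therefore $G(\mathbb R^S)$. Hence $G(e_{y_0}-e_{y_1})=Gw$ for some $w\in\mathbb R^S$ with $|w|<s$. Set

$$x=p+t\,(e_{y_0}-e_{y_1}-w),\qquad t=\frac{\langle a,p\rangle}{a(y_1)-a(y_0)+\langle a,w\rangle}.$$

Then $Gx=0$ and $\langle a,x\rangle=0$, and (4) gives $0<t<\alpha$. Let $\underline m=\min_{y\in Y_\theta}m_y\ge e^{-\varepsilon}$. Privacy gives

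$$m_x\ge\underline m\,\big(\|p\|_1-\alpha(e^\varepsilon-1)-\alpha e^\varepsilon\|w\|_1\big),$$

which is bounded away from zero by (4). So some open segment containing $p$ and $x$ consists of admissible vectors in $\ker G$. By Lemma 8(b), $\Phi$ is affine on this segment, and $p\preceq x'$ for each of its points $x'$.

The points $x'$ near $p$ are positive, so (2) gives $\theta\in\Gamma(x')$, that is, $x'\in H$. The whole segment therefore lies in $H$, and $x\in F(p)$.

*Step 3: a neighborhood.* Choose $p\in O$ by Lemma 10, and let $x_\theta$ be the corresponding point from Step 2. Every $x\in H$ near $x_\theta$ lies in $F(p')$ for some $p'\in O$.

On an open segment where $\Phi$ is affine, the gap $L_x(u)-\Phi(x)$ is nonnegative and affine in $x$. Its values at any two points of the segment are thus within a constant factor of each other, independent of $u$. Hence $x\preceq p'\preceq x$. ∎

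## C Schemes Above the Threshold

We first isolate the randomizer.

**Lemma 11.** *Let $C:\mathbb R^d\to\mathbb R$ be convex. Let $\beta:\mathcal Y\to\mathbb R^d$ and $w:[0,1]\times\mathcal Y\to[0,\infty)$ be bounded and measurable, with $w(t,y)\le e^\varepsilon w(t,y')$ for all $t,y,y'$. Then there are an $\varepsilon$-DP randomizer and a convex training loss with*

$$\mathbb E\,\varphi(u,\mathcal M(y))=C(u)+\beta(y)\cdot u+\int_0^1(u_1-t)_+\,w(t,y)\,dt.$$

*Proof.* Use three kinds of outputs.

| Output | Density or probability | $\varphi(u,\cdot)-C(u)$ |
|---|---|---|
| $t\in[0,1]$ | $\gamma\,w(t,y)$ | $(u_1-t)_+/\gamma$ |
| $(i,\pm)$, $1\le i\le d$ | $\gamma\,(K\pm\beta_i(y))$ | $\pm u_i/(2\gamma)$ |
| $\bot$ | the remainder | $0$ |

Take $K$ large and then $\gamma>0$ small. All likelihood ratios are then at most $e^\varepsilon$, and the expectation is as stated. ∎

*Proof of Theorem 5(ii).* Since $\varepsilon^*<\infty$, the curvature $\ell''$ is bounded by some constant $M$. By the hypotheses, we can fix $\eta>0$ with

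$$J(t)+\eta\le(e^\varepsilon-1)(\kappa(t)-\eta)\qquad\text{for all }t\in(0,1).\tag{5}$$

*Step 1: reweighting.* We find a bounded measurable function $\lambda$ such that

$$a_t(y)+\lambda(t)V_t(y)\ge\kappa(t)-\eta\qquad\text{for all non-kink labels }y.\tag{6}$$

The pairs $(\langle V_t,p\rangle,\langle a_t,p\rangle)$ form a convex set whose first coordinate takes both signs. A line supporting it from below at $(0,\kappa(t))$ gives $\lambda_0$ with $a_t+\lambda_0V_t\ge\kappa(t)$.

Choose $\delta>0$ such that $\ell''\ge\min\{\ell''(0-),\ell''(0+)\}-\eta$ on $0<|r|\le\delta$. Choose $\Lambda$ with $\Lambda|\ell'(\pm\delta)|\ge M$. We claim that clipping $\lambda_0$ to $[-\Lambda,\Lambda]$ gives (6). By symmetry, suppose $\lambda_0>\Lambda$.

- If $y\ge t$, then $V_t(y)\le0$, and clipping can only increase the left side.
- If $t-\delta<y<t$, then $a_t(y)\ge\kappa(t)-\eta$, by the bound on $\kappa$ in Appendix B.
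- If $y\le t-\delta$, then $\Lambda V_t(y)\ge M\ge\kappa(t)$.

So the values in $[-\Lambda,\Lambda]$ satisfying (6) form a nonempty closed interval. It is determined by the rational labels, so its left endpoint is measurable in $t$. Take this endpoint as $\lambda(t)$.

Put $\omega(t)=\exp\int_0^t\lambda$ and $k(t,y)=\omega(t)\big(a_t(y)+\lambda(t)V_t(y)\big)$. For $\theta\in\mathbb R$, define

$$\tilde\ell_y(\theta)=\operatorname{dist}(\theta,[0,1])+V_0(y)\,\theta+\int_0^1(\theta-t)_+\,k(t,y)\,dt.$$

Its derivative is $\omega(\theta)V_\theta(y)$ on $(0,1)$. The derivative is at most $-1$ for $\theta<0$ and at least $1$ for $\theta>1$. Hence $\mathbb E_p\tilde\ell_y$ is continuous and coercive, and its set of minimizers is $\Gamma(p)$.

*Step 2: splitting by cells.* Partition $[0,1]$ into $n$ equal cells, and let $j(y)$ be the cell containing $y$. The function $\ell''$ is uniformly continuous between consecutive points of $R$, the function $\ell'$ is Lipschitz, and $\lambda$ is bounded. So for large $n$ and all $t$, the function $a_t+\lambda(t)V_t$ varies by at most $J(t)+\eta$ on the non-kink labels of each cell.

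Let $k_j(t)$ be the infimum of $k(t,\cdot)$ over the non-kink labels of cell $j$. Define

$$b(t)=\omega(t)(\kappa(t)-\eta),\qquad w(t,y)=b(t)+k(t,y)-k_{j(y)}(t),$$

$$B_j(\theta)=\int_0^1(\theta-t)_+\big(k_j(t)-b(t)\big)\,dt.$$

At kinks, set $w=b$. By (5), $b(t)\le w(t,y)\le e^\varepsilon b(t)$. By (6), each $B_j$ is convex.

*Step 3: the scheme.* Use $n+1$ outputs $(\theta,v_1,\dots,v_n)$. Lemma 11 realizes the expected loss

$$\underbrace{\operatorname{dist}(\theta,[0,1])+\max_j\big(B_j(\theta)+v_j\big)}_{\text{convex, independent of }y}\ +\ \underbrace{V_0(y)\,\theta-v_{j(y)}}_{\text{linear}}\ +\ \int_0^1(\theta-t)_+\,w(t,y)\,dt.$$

This is at least $\tilde\ell_y(\theta)$. Equality holds for all $y$ at once when $v_j=-B_j(\theta)$ for every $j$.

So $L_p$ attains its minimum, and the excess training risk of $(\theta,v)$ is at least the excess $\tilde\ell$-risk of $\theta$. Decode by clipping $\theta$ to $[0,1]$. By Step 1, the scheme is Bayes-preserving and calibrated. ∎

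## D The Number of Outputs for Quantiles

Identify the labels with $1,\dots,k$ in increasing order. For $1\le j<k$, put $h_j(y)=\mathbf 1\{y\le j\}-\tau$. These functions are linearly independent.

**Lower bound.** For $1\le a<b\le k$, let

$$S(a,b)=\{1,\dots,a\}\cup\{b,\dots,k\},\qquad E(a,b)=\{x\in\mathbb R^k:\langle h_j,x\rangle=0\text{ for }a\le j<b\}.$$

Equivalently, $E(a,b)$ consists of the vectors supported on $S(a,b)$ with $\langle h_a,x\rangle=0$. A distribution is *$(a,b)$-tied* if it lies in $E(a,b)$ and has support exactly $S(a,b)$. Such distributions exist for all $a<b$.

**Claim 12.** *If $p$ is $(a,b)$-tied, there are $\beta\in\mathbb R^d$ and a nonzero linear functional $f$ on $\mathbb R^k$ such that $f$ vanishes on $E(a,b)$ and $\beta^\top G=f$ for every $G\in\mathcal G(p)$.*

*Proof of the lower bound in Theorem 6.* Say that $(a,b)$ *has rank $r$* if, for some $(a,b)$-tied $p$, every $G\in\mathcal G(p)$ has rank at least $r$ on $E(a,b)$. The pair $(1,k)$ has rank $0$.

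Suppose $(a,b)$ has rank $r$, with witness $p$. Claim 12 gives $G(E(a,b))\subset\beta^\perp$ with $\beta\ne0$. Hence $d\ge r+1$.

If $b-a\ge2$, let $c=\lfloor(a+b)/2\rfloor$. Independence of the $h_j$ gives $E(a,c)+E(c,b)=\mathbb R^k$. So $f$ is nonzero on one of these two spaces, say $E(a',b')$. This space contains $E(a,b)$, so every $G\in\mathcal G(p)$ has rank at least $r+1$ on it.

Mix a small amount of an $(a',b')$-tied distribution into $p$. The result is $(a',b')$-tied, and Lemma 8(c) shows that the rank bound persists. So $(a',b')$ has rank $r+1$, and $b'-a'\ge\lfloor(b-a)/2\rfloor$.

We can repeat this $\lfloor\log_2(k-1)\rfloor$ times. Therefore $d\ge\lfloor\log_2(k-1)\rfloor+1=\lceil\log_2k\rceil$. ∎

*Proof of Claim 12.* Let $D$ be the span of all vectors $(G'-G'')x$ with $G',G''\in\mathcal G(p)$ and $x\in\mathbb R^k$. Fix $G\in\mathcal G(p)$. Suppose that $v$ is supported on $S(a,b)$ and $Gv\in D$. Write $Gv=\sum_{i=1}^n(G_i'-G_i'')x_i$ with $n\ge1$, and decompose

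$$p+sv=\Big(\frac p2+sv\Big)+\sum_{i=1}^n\Big(\frac p{4n}-sx_i\Big)+\sum_{i=1}^n\Big(\frac p{4n}+sx_i\Big).$$

Since $m_p\ge e^{-\varepsilon}$, every term is admissible for small $|s|$. Apply Lemma 8(b) to the three kinds of terms, using certificates with slope maps $G$, $G_i'$ and $G_i''$ respectively. The slopes sum to zero. So $L_{p+sv}$ has a constant lower bound that it approaches along every minimizing sequence of $L_p$. Thus $p\preceq p\pm sv$.

If $\langle h_a,v\rangle\ne0$, then for small $s\ne0$ the vectors $p\pm sv$ have unique quantiles $a$ and $b$, in some order. This contradicts (2).

So on $\mathbb R^{S(a,b)}$, the kernel of $G$ modulo $D$ lies in the kernel of $h_a$. Hence some $\beta\in D^\perp$ satisfies $\beta^\top G=h_a$ on $\mathbb R^{S(a,b)}$. The functional $f=\beta^\top G$ does not depend on $G$, is nonzero, and vanishes on $E(a,b)$. ∎

**Upper bound.** Let $d=\lceil\log_2k\rceil$. By adding unused labels at the top, assume $k=2^d$.

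Index the nodes of the binary search tree by sign strings $s$ of length less than $d$. Node $s$ splits its interval of labels after the middle label $j(s)$, and the sign $+$ leads to the lower half. Put $\chi(t)=(\tanh t)_+^3$ and

$$R_y(u)=\sum_sh_{j(s)}(y)\,\tanh(u_{|s|+1})\prod_{i\le|s|}\chi(s_iu_i).$$

Each $R_y$ is $C^2$ with bounded Hessian.

Let $\mathcal M$ be $\varepsilon$-DP randomized response on the $k$ labels. Its transition matrix is invertible. So there are linear combinations $\hat R_z$ of the $R_y$ with $\mathbb E\hat R_{\mathcal M(y)}=R_y$. Choose $0<\eta<1/(3d)$ so small that

$$\varphi(u,z)=\tfrac12|u|^2-\eta\,\hat R_z(u)$$

is strongly convex for every $z$. The unique minimizer $u$ of $L_p$ satisfies $u=\eta\,\nabla\mathbb E_pR_y(u)$.

Suppose $u_1,\dots,u_{i-1}$ are nonzero, with sign string $s$, and consider the $i$-th coordinate of this equation. Shorter strings do not involve $u_i$. Among strings of length $i-1$, only $s$ contributes. At each greater length at most one string contributes, and its contribution to the gradient has magnitude at most $\chi'(|u_i|)\le3|u_i|$. Therefore

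$$u_i-\zeta=\eta\,\operatorname{sech}^2(u_i)\,\langle h_{j(s)},p\rangle\prod_{l<i}\chi(|u_l|),\qquad|\zeta|\le3d\eta\,|u_i|.$$

Since $3d\eta<1$, the coordinate $u_i$ has the same sign as $\langle h_{j(s)},p\rangle$, including when either is zero.

The decoder follows the signs of $u$ down the tree. If it meets a zero at node $s$, it returns $j(s)$. This is a quantile because $\Pr[y\le j(s)]=\tau$. Otherwise it reaches a leaf $j$ with $\Pr[y<j]<\tau<\Pr[y\le j]$ and returns $j$. This completes the proof of Theorem 6. ∎

*Proof of Corollary 7.* Split $[0,1]$ into $2^d$ equal cells, apply Theorem 6 to the cell index, and return the midpoint of the decoded cell. The closure of that cell contains a $\tau$-quantile, so the error is at most $2^{-d-1}$.

Conversely, suppose a scheme has smaller error, and restrict it to the $2^d+1$ multiples of $2^{-d}$. The lower bound above uses (2) only when $p'$ and $p''$ have unique quantiles. That case still holds, since no prediction is closer than $2^{-d-1}$ to two of these labels. Hence $d\ge\lceil\log_2(2^d+1)\rceil=d+1$, a contradiction. ∎
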